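# The Geography of Competition and Cooperation Between Two Service Providers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Chen, Sarkar and Lotfi, two wireless service providers (SPs) bargain over spectrum and then compete in access fees, and the more popular SP ends up with all the spectrum. We ask what happens when the spectrum may be split differently in different regions while fees remain nationwide. We answer this in their base case: uniformly distributed Hotelling users who must choose one of the two SPs, and a popularity gap $|\Delta|<1$. We find the maximum joint revenue over all regional splits and all equilibria in fees, including mixed equilibria with bounded support. Although the regions are identical, the optimum partitions them, and the less popular SP holds all the spectrum for more than $3/8$ of the population. The exact fraction is determined by a cubic equation. The optimal split is unique up to rearranging regions, and has a unique equilibrium. It raises joint revenue by more than 42%, and by 80% when the SPs are equally popular, and it leaves every user worse off. Finally, we find exactly which regional spectrum caps make fees depend only on the average split. A common cap does so if and only if it is at most $(4-|\Delta|)/5$.

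## 1 Introduction

### 1.1 Motivation and Overview

A mobile network operator (MNO) and a mobile virtual network operator (MVNO) are partners in spectrum and rivals for end users (EUs). When these service providers (SPs) negotiate a lease, they also decide how hard they will later compete.

Spectrum can be leased region by region, whereas wireless plans are commonly priced nationwide. The object of the negotiation is then a *map*, which specifies how the spectrum is split in each region. If all regions are alike, would the SPs choose the same split everywhere? If not, which map do they choose, and which rules would stop them from using it to raise fees?

### 1.2 Relation with the Single-Region Model

Chen, Sarkar and Lotfi [2] let the SPs choose one split by Nash bargaining and then set fees individually. The fully non-cooperative game is treated in [1]. Let $\Delta$ be the difference between the EUs' prior preferences for the SPs. For $|\Delta|<1$, Section 2.3 of [2] shows that any agreement acquires the minimum mandated spectrum and gives all of it to the more popular SP. That SP charges $(2+|\Delta|)/3$ above cost, the other charges $(1-|\Delta|)/3$ above cost, and their joint revenue net of transaction costs is

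$$R^0=\frac{5+2|\Delta|+2\Delta^2}{9}.\tag{1}$$

We keep the utilities, the timing and the bargaining of [2], and let the split vary across regions. The decision variable thus becomes a probability distribution. An SP's revenue can now have several peaks in its own fee, so pure equilibria need not exist.

### 1.3 Positioning vis-a-vis the State-of-the-Art

That uniform pricing across unequal markets can soften competition is well known. Valletti, Hoernig and Barros [3] study this effect when an entrant covers part of an incumbent's territory. Roy [4] shows that firms which target their marketing separate into local monopolies. Gabrielsen, Johansen and Straume [5] study national prices with competitively chosen local qualities. The first two concern access to consumers, and none of the three optimizes a joint agreement over all regional quality profiles.

Among wireless models, Mu, Xie, Kadota and Berry [6] show that SPs can gain by agreeing to stay out of an area that both cover. Their coverage areas are given, competition is in quantities, and prices differ across areas. Foros, Hansen and Vergé [7] study cooperation on quality in a single Hotelling market.

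The closest work in method is that of Armstrong and Zhou [8]. They design consumers' information to maximize duopoly profit, and their main characterization is for designs that induce pure equilibria. We borrow their view of equilibrium conditions as bounds on a designed demand curve. Our feasible set is different, because a map adds a bounded independent term to the EUs' preferences, whereas withholding information contracts them. Our optimum also borders on maps that have no pure equilibrium whenever $\Delta\ne0$ (Remark 2), so mixed equilibria must be bounded too. To our knowledge, the optimal map problem has not been posed before.

### 1.4 Contribution

We first formulate the game (Section 2.1) and show that no map yields lower fees than the constant map with the same average (Section 2.2). Our main result gives the exact maximum of joint revenue over all maps and all equilibria, for every $|\Delta|<1$ (Section 2.3). The all-or-nothing conclusion of [2] survives within each region, but fails nationally: the SPs divide the population almost evenly. The gain over (1) is large (Section 2.4).

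We then let the regulator cap each SP's share of the spectrum in every region (Section 3). We obtain a necessary and sufficient condition on the caps under which every permitted map has the same unique equilibrium as its average.

## 2 Base Case

We describe the game in Section 2.1 and derive properties common to all maps in Section 2.2. We solve the game in Section 2.3 and evaluate the solution in Section 2.4.

### 2.1 Model

Let SP$_L$ be the MNO and SP$_F$ the MVNO. An EU has a region $z$ and a taste $x$, and $(z,x)$ is uniform on $[0,1]^2$. In region $z$, SP$_L$ acquires $I_L(z)\ge L_0>0$ units of spectrum, and SP$_F$ uses $I_F(z)\in[0,I_L(z)]$ of them. Both functions are measurable. The *map* is $t(z)=I_F(z)/I_L(z)$, and $T=t(z)$ denotes its value in the region of a random EU.

The SPs charge nationwide fees $p_L,p_F$. Every EU subscribes, choosing the larger of

$$u_L=v^L-p_L-t(z)x,\qquad u_F=v^F-p_F-(1-t(z))(1-x).\tag{2}$$

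Let $\Delta=v^L-v^F$, and assume throughout that $|\Delta|<1$. A constant map gives the model of [2].

Each subscription costs $c$ to serve, and $a_i=p_i-c\ge0$ is the *margin* of SP$_i$. We write $j$ for the rival of $i$, and put $\langle y\rangle=\min\{1,\max\{0,y\}\}$. By (2), the share of SP$_i$ in a region is $\langle N_i\rangle$, where

$$N_i=\tau_i+a_j-a_i,\qquad \tau_F=T-\Delta,\qquad \tau_L=1-T+\Delta.\tag{3}$$

Note that $N_L+N_F=1$.

The SPs may randomize their margins, independently of each other and of the EU. Mixed strategies are required to have bounded support, with an arbitrary bound. The *revenue* of SP$_i$ is $R_i=\mathbb E[a_i\langle N_i\rangle]$, and the joint revenue is $R=R_L+R_F$.

All payments between the SPs are fixed before fees are set, so we merge them into a net transfer $\theta\in\mathbb R$. With acquisition cost parameter $\gamma>0$, the payoffs are

$$\pi_F=R_F+\theta,\qquad \pi_L=R_L-\theta-\gamma\int_0^1 I_L(z)^2\,dz.\tag{4}$$

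Let $d_L,d_F$ be given disagreement payoffs, and let $w\in(0,1)$ be the bargaining power of SP$_F$.

- **Stage 1:** The SPs choose $(I_L,I_F,\theta)$ to maximize $(\pi_F-d_F)^w(\pi_L-d_L)^{1-w}$ subject to $\pi_i\ge d_i$.
- **Stage 2:** They set their fees simultaneously.
- **Stage 3:** The EUs subscribe.

**Definition 1.** An *equilibrium* of a map is a Nash equilibrium, pure or mixed, of Stage 2. Select one equilibrium for each map. An *equilibrium-type solution* is an optimum of Stage 1 under this selection, together with the resulting fees and subscriptions.

Our results hold for every selection.

### 2.2 Properties of the equilibria

In an equilibrium, let $\underline a_i$ and $\bar a_i$ be the smallest and largest points of the support of $a_i$. Revenue is locally Lipschitz in an SP's own margin, so every support point $a$ is a best response. Differentiating from the right and from the left, with $N_i$ evaluated at $a_i=a$, gives

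$$\mathbb E\big[(N_i-a)\mathbf 1\{0<N_i\le1\}+\mathbf 1\{N_i>1\}\big]\le0,\tag{5}$$

$$\mathbb E\big[(N_i-a)\mathbf 1\{0\le N_i<1\}+\mathbf 1\{N_i\ge1\}\big]\ge0\quad\text{if }a>0.\tag{6}$$

The margins found in [1], [2] for the constant map with value $\mathbb ET$ are

$$a_i^0=\frac{1+\mathbb E\tau_i}{3}>0.\tag{7}$$

They are the unique solution of the two equations $2a_i^0=\mathbb E\tau_i+a_j^0$.

**Theorem 1.** *Every map has an equilibrium. In every equilibrium, both SPs have $\underline a_i\ge a_i^0$ and $R_i>0$.*

*Proof.* By symmetry, let $\Delta\ge0$. Restrict $a_F$ to $[0,1]$ and $a_L$ to $[0,1+\Delta]$. A game with compact metric strategy sets and continuous payoffs has a mixed equilibrium [9]. If SP$_i$ deviates above its interval, then $N_i\le1\le a_i$, so the derivative in (5) is nonpositive. Hence the equilibrium survives when the restriction is removed.

Now take any equilibrium. The integrand in (5) is at least $\min\{N_i-a,1\}$, so

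$$\mathbb E\min\{\tau_i+a_j-2\underline a_i,\,1\}\le0.\tag{8}$$

We use the following observation.

$(*)$ *If $Z$ takes values in an interval of length at most $1$ and $\mathbb E\min\{Z,1\}\le0$, then $\mathbb EZ\le0$.*

Indeed, if $Z$ could exceed $1$, it would always be positive.

Replacing $a_j$ by $\underline a_j$ preserves (8), and then $(*)$ gives $2\underline a_i\ge\mathbb E\tau_i+\underline a_j$. These two inequalities imply $\underline a_i\ge a_i^0$. Finally, the margin $a_i^0$ gives $\mathbb EN_i\ge a_i^0>0$, and hence positive revenue. ∎

**Remark 1.** Suppose an SP's expected share is concave in its own margin on an interval containing its support. Then the logarithm of its revenue is strictly concave there, wherever it is finite. Such an SP does not randomize.

### 2.3 Characterizing the equilibrium-type solutions

The proofs for this section are in Appendix A. Exchanging the SPs replaces $(T,\Delta)$ by $(1-T,-\Delta)$ in (3). We therefore take $0\le\Delta<1$, so that SP$_F$ is the less popular SP.

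Let $r\in(0,1]$ solve

$$\frac1{r^2}+\frac12-\frac{3r}{2}=\Delta,\qquad\text{that is,}\qquad 3r^3+(2\Delta-1)r^2=2.\tag{9}$$

The root is unique, since the first expression decreases from $\infty$ to $0$. Define

$$q^*=\frac{r^2}{1+r^2},\quad a_F^*=\frac{1+r}{2},\quad a_L^*=r+\Delta,\quad R^*=q^*\big(a_L^{*2}+a_F^{*2}\big).\tag{10}$$

Equation (9) is equivalent to $q^*(a_L^*+a_F^*)=1$.

A map is a *$q$-partition* if $\mathbb P(T=1)=q$ and $\mathbb P(T=0)=1-q$. Under such a map, SP$_F$ holds all the spectrum in a territory containing a fraction $q$ of the EUs, and SP$_L$ holds all of it elsewhere.

**Theorem 2.** *Let $0\le\Delta<1$.*

1. *A $q^*$-partition has exactly one equilibrium. It is pure, with margins $a_i^*$, national shares $q^*a_i^*$ and joint revenue $R^*$.*
2. *Every equilibrium of every other map has $R<R^*$.*

The cubic reflects the following tradeoff. Under a $q$-partition, as long as the SPs compete only inside the territory of SP$_F$, their first-order conditions give $a_L+a_F=1/q$. A smaller contested territory thus raises fees. But it also makes SP$_F$ more willing to cut its fee and enter its rival's territory. At $q^*$, SP$_F$ earns exactly the same from $a_F^*$ as from the undercutting margin $ra_F^*$. Part 2 says that neither intermediate splits nor randomized fees improve on this.

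**Remark 2.** Let $\Delta>0$ and $q=\xi^2/(1+\xi^2)$ with $1-\Delta<\xi<r$. Then a $q$-partition has no pure equilibrium. An analysis confined to pure equilibria could therefore not even establish that $q^*$ is locally optimal.

**Theorem 3.** *Let $0\le\Delta<1$ and $U^*=R^*-\gamma L_0^2-d_L-d_F$. An equilibrium-type solution exists if and only if $U^*\ge0$. In that case the solutions are exactly those in which:*

1. *$I_L=L_0$ almost everywhere, and the map is a $q^*$-partition;*
2. *$p_i=c+a_i^*$;*
3. *$\theta=d_F+wU^*-q^*a_F^{*2}$, so that $\pi_F=d_F+wU^*$ and $\pi_L=d_L+(1-w)U^*$.*

**Corollary 1.** *For $0\le\Delta<1$:*

1. *$3/8<q^*\le1/2$.*
2. *$R^*>R^0+3/7$, and hence $R^*/R^0>10/7$.*
3. *Every EU's utility under a $q^*$-partition is at least $1/3$ lower than under the split and fees of [2].*

**Remark 3.** The gain needs both regional spectrum and nationwide fees. With regional fees, each region would be a separate game with a constant split, and would yield at most $R^0$ per EU.

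### 2.4 Numerical results

The table evaluates (1), (9) and (10).

| $\Delta$ | $q^*$ | $a_L^*$ | $a_F^*$ | $R^*$ | $R^0$ | Gain |
|---|---|---|---|---|---|---|
| $0$ | 0.500 | 1.000 | 1.000 | 1.000 | 0.556 | 80% |
| $0.25$ | 0.465 | 1.183 | 0.966 | 1.086 | 0.625 | 74% |
| $0.5$ | 0.433 | 1.374 | 0.937 | 1.196 | 0.722 | 66% |
| $0.75$ | 0.403 | 1.571 | 0.911 | 1.329 | 0.847 | 57% |
| $\to1$ | 0.375 | 1.775 | 0.888 | 1.480 | 1.000 | 48% |

In [2], the MVNO's share of the spectrum jumps from $1$ to $0$ as $\Delta$ crosses zero. Here it passes continuously through $1/2$. As $\Delta\to1$, the less popular SP loses all its subscribers in [2], whereas here it keeps a third of the market.

## 3 Generalization: Regional Caps from the Central Regulator

By Corollary 1, a cap of $5/8$ or more on each SP's nationally averaged share of the spectrum leaves the optimal map feasible. We therefore consider caps that apply in each region.

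Let $\kappa_L,\kappa_F\in[0,1]$ satisfy $\kappa_L+\kappa_F\ge1$. A map is *permitted* if $1-\kappa_L\le t(z)\le\kappa_F$ for all $z$. The caps are *neutralizing* if, for every permitted map, the pair (7) is the unique equilibrium. The proofs for this section are in Appendix B.

**Theorem 4.** *Let $|\Delta|<1$. The caps are neutralizing if and only if*

$$3\kappa_L+2\kappa_F\le4-\Delta\qquad\text{and}\qquad 2\kappa_L+3\kappa_F\le4+\Delta.\tag{11}$$

*In that case, every permitted map that maximizes joint revenue is constant almost everywhere.*

The case $\kappa_L+\kappa_F=1$ shows that constant maps have no additional mixed equilibria. So (1) remains the right benchmark when randomization is allowed.

**Corollary 2.** *A common cap $\kappa\ge1/2$ is neutralizing if and only if $\kappa\le(4-|\Delta|)/5$. When $\Delta=0$, some permitted map has an equilibrium with higher joint revenue than every permitted constant map if and only if $\kappa>4/5$.*

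Thus the regulator need not forbid regional variation, or even know $\Delta$. A regional cap of 60% is neutralizing for all $|\Delta|<1$, and no larger common cap has this property.

## 4 Conclusions and Future Research

When spectrum is regional and fees are nationwide, the two SPs in the base case of [2] partition the country. They do so even though the regions are identical, and they gain at the expense of every EU. Regional caps satisfying (11) remove this incentive.

Our proofs use uniform tastes, full market coverage and $|\Delta|<1$, and each EU values service in one region only. We have not determined the optimal map under an outside option, with mobile EUs, with more than two SPs, or under binding caps that violate (11).

## Appendix A: Proofs for Section 2.3

Let $0\le\Delta<1$. Write $a=a_F$, $b=a_L$ and $k=b-\Delta$, and define

$$D(y)=\mathbb E\langle T-y\rangle,\qquad G=1-D,\qquad q(\xi)=\frac{\xi^2}{1+\xi^2}.$$

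The national shares of SP$_F$ and SP$_L$ are $D(a-k)$ and $G(a-k)$. The right and left derivatives of $G$ are

$$f(y)=\mathbb P(0<T-y\le1),\qquad f_-(y)=\mathbb P(0\le T-y<1).$$

The function $G$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$, with $G(-1)=0$ and $G(1)=1$. For $y\ge0$, we have $D(y)=\mathbb E(T-y)_+$ and $f(y)=\mathbb P(T>y)$.

We begin with three lemmas.

**Lemma 1.** *We have $1-r\le2\Delta/7$ and $R^*\ge1+2\Delta/7+\Delta^2/7$.*

*Proof.* Insert $r^{-2}\ge1+2(1-r)$ into (9) to get the first claim. It gives

$$S:=a_L^*+a_F^*\ge2+\frac{4\Delta}7,\qquad \eta:=a_L^*-a_F^*\in\Big[\frac{6\Delta}7,1\Big).$$

Now $R^*=S/2+\eta^2/(2S)$, which increases in $S\ge2$ and in $\eta$. Substitute the two lower bounds and use $4+8\Delta/7\le36/7$. ∎

The next lemma compares an arbitrary map with a partition.

**Lemma 2.** *For every map there are $s\in[0,1/2]$ and $y_0\in[0,1]$ such that:*

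- *(a) $D(y)\ge s(1+y)-y$ for $y\ge-1$;*
- *(b) $D(y)\le s(1-y)$ for $y_0\le y\le1$;*
- *(c) $G(y)\le(1+y)f(y)$ for $y<y_0$;*
- *(d) $f(y)\le f_-(y)$ if $y>0$ or $y\ge y_0$.*

*Proof.* Let $h(y)=G(y)/(1+y)$. By the shape of $G$, the function $h$ is nondecreasing on $(-1,0]$, quasiconcave on $[0,\infty)$ and decreasing on $[1,\infty)$. It therefore has a global maximizer $y_0\in[0,1]$, and is nondecreasing on $(-1,y_0]$. Put $s=1-h(y_0)$. Since $h(1)=1/2$, we have $0\le s\le1/2$.

Part (a) restates $h\le1-s$. For (b), note that $D(y_0)=s-(1-s)y_0\le s(1-y_0)$, that $D(1)=0$, and that $D$ is convex in between. Part (c) says that the right derivative of $h$ is nonnegative; for $y\le-1$ both sides vanish.

Part (d) follows from concavity when $y>0$. If $y=y_0=0$, maximality of $h(0)$ gives $f(0)\le G(0)$, and $G(0)=\mathbb E(1-T)\le\mathbb P(T<1)=f_-(0)$. ∎

Fix an equilibrium, and put $\bar k=\bar b-\Delta$ and $\bar y=\bar a-\bar k$. At the largest margins, (5) and (6) give

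$$\bar a\,\mathbb Ef_-(\bar a-k)\le\mathbb ED(\bar a-k)\le\bar a\,\mathbb Ef(\bar a-k),\tag{12}$$

$$\bar b\,\mathbb Ef(a-\bar k)\le\mathbb EG(a-\bar k).\tag{13}$$

**Lemma 3.** *Every equilibrium has $\bar a\le1$ and $\bar k\le1$. Moreover:*

1. *If $\bar y>0$ or $\bar y\ge y_0$, then $2\bar a\le1+\bar k$ and*
$$\mathbb E\big[(T+k-2\bar a)\mathbf 1\{T+k>\bar a\}\big]=0,\qquad R_F=\bar a^2\,\mathbb P(T+k>\bar a).\tag{14}$$
2. *If $\bar y<y_0$, then $\bar a\le1-\Delta/3$ and $\bar b\le1+\Delta/3$.*

*Proof.* (1) Since $\bar a-k\ge\bar y$, Lemma 2(d) forces equality throughout (12). This gives (14). The event in (14) has positive probability because $R_F>0$, so $2\bar a\le1+\bar k$.

(2) Since $a-\bar k\le\bar y<y_0$, Lemma 2(c) gives

$$0<R_L/\bar b=\mathbb EG(a-\bar k)\le(1+\bar y)\,\mathbb Ef(a-\bar k).$$

By (13), $\bar b\le1+\bar y$. If $\bar y\le0$, then $\bar b\le1$ and $\bar a\le\bar k\le1-\Delta$. If $\bar y>0$, we have both $2\bar b\le1+\Delta+\bar a$ and, by part 1, $2\bar a\le1-\Delta+\bar b$. These imply the claim.

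The bounds $\bar a,\bar k\le1$ follow from part 2 if $\bar y<y_0$, and from $\bar k\le\bar a\le(1+\bar k)/2$ otherwise. ∎

### Proof of Theorem 2(1) and Remark 2

Consider a $q$-partition with $q=q(\xi)$ and $0<\xi\le1$. For $y\ge-1$,

$$D(y)=\max\{0,\ q(1-y),\ (1-q)(\xi^2-y)\}.$$

This function is convex. In equilibrium $\bar k\le1$, so SP$_L$ plays a single $k\in(-1,1]$ by Remark 1.

On the two nonzero branches, the revenue of SP$_F$ has maxima $q(1+k)^2/4$ and $(1-q)(\xi^2+k)_+^2/4$. To compare them, use

$$\xi(1+k)-(\xi^2+k)=(1-\xi)(\xi-k).\tag{15}$$

The best response of SP$_F$ is thus the *high* margin $(1+k)/2$ if $k<\xi$, the *low* margin $(\xi^2+k)/2$ if $k>\xi$, and either if $k=\xi$. For $\xi=1$ the two coincide, and we call that margin high.

Against the high margin, the derivative of the revenue of SP$_L$ at $b=k+\Delta$ is

$$1-q(\xi)\Big(\frac{1+3k}{2}+\Delta\Big).\tag{16}$$

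For $k\le\xi\le r$, this is positive unless $k=\xi=r$, where it vanishes by (9).

Against the low margin, with $\xi<1$ and $k\ge\xi$, we have $y=a-k\in(-1,0)$. The derivative is then $(1-q)(1+y-b)$, which is negative if $\xi+\Delta\ge1$.

In equilibrium the expected derivative must vanish. If $1-\Delta<\xi<r$, no pure strategy of SP$_F$ achieves this, which proves Remark 2.

If $\xi=r$, then $r+\Delta\ge1$ by Lemma 1. The only possibility is $k=r$ with SP$_F$ playing high. By Theorem 1 this is the unique equilibrium. Its shares are $q^*a_F^*$ and $1-q^*a_F^*=q^*a_L^*$. ∎

### Proof of Theorem 2(2)

Take any map and any equilibrium with $R\ge R^*$. We show that the map is a $q^*$-partition.

Let $n=\mathbb ED(a-k)$ and $B=\mathbb Eb$. All margins in an SP's support earn the same revenue. With Jensen's inequality, this gives

$$n=R_F\,\mathbb E[1/a]\ge R_F/\bar a,\qquad 1-n=R_L\,\mathbb E[1/b]\ge R_L/B.\tag{17}$$

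**The case $\Delta=0$.** Here $R^*=1$, and $a,b\le1$ by Lemma 3. So (17) forces $a=b=1$ almost surely. Then (12) and (13) give $\mathbb P(T<1)\le\mathbb ET$ and $\mathbb P(T>0)\le1-\mathbb ET$. Adding these shows that $T\in\{0,1\}$ almost surely, and they then give $\mathbb ET=1/2$.

**The case $\Delta>0$.** By (17),

$$R\le(1-n)B+n\bar a.\tag{18}$$

Since $\bar a\le1<R^*$, we have $B\ge R^*>1$. Put

$$K=\mathbb Ek=B-\Delta\in(0,1],\qquad A=\frac{1+K}{2}.$$

We bound $R_F$ from above and from below in terms of $K$. The two bounds will be compatible only if $K\le r$.

**Step 1: $\bar y\ge y_0$.** Suppose not. Lemmas 1 and 3 give

$$1+\Delta/3\ge B\ge1+2\Delta/7+\Delta^2/7,$$

so $\Delta\le1/3$ and $K\ge2/3$. By Lemma 2(a), $D(y)\ge-y$ for $y\ge-1$. The margin $K/2$ therefore earns SP$_F$ at least $K^2/4\ge1/9$, and $n\ge1/9$ by (17). Now (18) and Lemma 3(2) give

$$R\le1+\frac\Delta3-\frac{2\Delta}{27}=1+\frac{7\Delta}{27}<1+\frac{2\Delta}7\le R^*,$$

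a contradiction. Hence $\bar y\ge y_0\ge0$, and (14) holds.

**Step 2: an upper bound on $R_F$.** Let $H=G-\bar bf$. For $y<0$, Lemma 2(c) gives $G\le f$, so $H\le-(\bar b-1)G$. On $[0,\infty)$, the function $H$ is nondecreasing.

Suppose $H(\bar y)<0$. Then $H(a-\bar k)\le0$ always, with strict inequality whenever $G(a-\bar k)>0$. This contradicts (13), since $R_L>0$.

Thus $H(\bar y)\ge0$. As $D$ and $f$ are nonincreasing on $[0,\infty)$,

$$1\ge D(\bar y)+\bar bf(\bar y)\ge\mathbb ED(\bar a-k)+\bar b\,\mathbb Ef(\bar a-k)=\frac{R_F}{\bar a}+\frac{\bar bR_F}{\bar a^2}.$$

That is,

$$R_F\le\frac{\bar a^2}{\bar a+\bar b}.\tag{19}$$

**Step 3: $k>0$ almost surely, and $\bar a\le A$.** By (19), $R_F\le1/(1+R^*)$. Hence

$$\underline b\ge R_L\ge R^*-\frac1{1+R^*}.$$

The right side exceeds $\Delta$. Indeed, Lemma 1 gives

$$49(R^*-\Delta)(1+R^*)\ge98-56\Delta+11\Delta^2-3\Delta^3+\Delta^4\ge51,$$

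since the polynomial decreases on $[0,1]$. Thus $0<k\le\bar a$ almost surely.

Suppose $\bar a>A$, and condition the first expression in (14) on $T$.

- If $T\ge\bar a$, the indicator equals $1$, and the conditional mean is $T+K-2\bar a<0$.
- If $T<\bar a$, then $T+k-2\bar a<0$.

The indicator equals $1$ with positive probability, so the expectation is negative. This contradicts (14).

**Step 4: a lower bound on $R_F$.** We now have $y_0\le\bar a-k\le1$. Lemma 2(b) gives

$$R_F\le s\,\bar a(1+K-\bar a)\le sA^2.$$

We may therefore write $R_F=q(\xi)A^2$, where $0<\xi\le1$ and $q(\xi)\le s$.

Lemma 2(a) remains true with $q(\xi)$ in place of $s$. So a margin $a'\ge0$ earns SP$_F$ at least

$$(1-q(\xi))\,a'(\xi^2+K-a').$$

This cannot exceed $R_F$. Taking $a'=(\xi^2+K)/2$ yields $\xi(1+K)\ge\xi^2+K$. By (15), either $\xi\ge K$ or $\xi=1\ge K$. Hence

$$R_F\ge q(K)A^2.\tag{20}$$

**Step 5: the revenue bound.** Combining (19) and (20) with $\bar a\le A$ and $\bar b\ge B$ gives

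$$q(K)A^2\le R_F\le\frac{A^2}{A+\bar b}\le\frac{A^2}{A+B}.\tag{21}$$

So $q(K)\big(\frac{1+3K}2+\Delta\big)\le1$. The left side is strictly increasing in $K$ and equals $1$ at $r$. Therefore $K\le r$.

Let $\nu(K)=q(K)(1+K)/2$. By (17) and (20),

$$n\ge R_F/\bar a\ge R_F/A\ge\nu(K).\tag{22}$$

Since $B>1\ge A$, inequality (18) gives

$$R\le B-n(B-A)\le\Phi(K):=K+\Delta-\nu(K)\Big(\Delta-\frac{1-K}2\Big).\tag{23}$$

On $[0,1]$ we have $\nu\le1/2$ and

$$0\le\nu'(K)=\frac{K^4+3K^2+2K}{2(1+K^2)^2}=\frac34-\frac{(1-K)^2(K^2+2K+3)}{4(1+K^2)^2}\le\frac34.$$

Consequently $\Phi'\ge1-\frac14-\frac34\Delta>0$. Also $\Phi(r)=R^*$, because $1-q^*a_F^*=q^*a_L^*$. Thus

$$R^*\le R\le\Phi(K)\le\Phi(r)=R^*.$$

**Step 6: identifying the map.** The last display forces $K=r$, and equality throughout (21), (22) and (23). Equality in (21) gives $\bar b=B$, so $k=r$ almost surely. Equality in (22), with (17), gives $a=a_F^*$ almost surely. Hence $\bar y=(1-r)/2$ and $R_F=q^*a_F^{*2}$.

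Now (14) reads

$$\mathbb E[(T-1)\mathbf 1\{T>\bar y\}]=0,\qquad \mathbb P(T>\bar y)=q^*.$$

So $\mathbb P(T=1)=q^*$.

Finally, let SP$_F$ deviate to $ra_F^*$, and put $e=r-ra_F^*=r(1-r)/2\in(0,1)$. Its share in a region becomes $\min\{T+e,1\}$. Its revenue is therefore at least

$$ra_F^*\big(q^*+(1-q^*)e\big)=q^*a_F^{*2}=R_F,$$

and strictly more if $\mathbb P(0<T<1)>0$. The deviation cannot be profitable, so the map is a $q^*$-partition. ∎

### Proofs of Theorem 3 and Corollary 1

As in [2], the transfer reduces bargaining to maximizing total surplus. Let $U=R-\gamma\int I_L^2-d_L-d_F$. A feasible $\theta$ exists exactly when $U\ge0$. The best one gives $\pi_F-d_F=wU$, and the Nash product is then $w^w(1-w)^{1-w}U$. By Theorem 2, $U\le U^*$, with equality exactly for a $q^*$-partition with $I_L=L_0$ almost everywhere. Theorem 3 follows.

For Corollary 1(1), note that $\sqrt{3/5}<7/9$. So the first expression in (9) exceeds $1$ when $r^2=3/5$. Hence the root has $3/5<r^2\le1$.

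For part 2, we have $R^0<1$, and Lemma 1 gives

$$R^*-R^0\ge\frac37+\frac{(1-\Delta)(1+5\Delta)}{63}>\frac37.$$

For part 3, in [2] every EU can obtain $v^L-c-(2+\Delta)/3$ by joining the SP that holds the spectrum. Under the partition no EU obtains more than $v^L-c-a_L^*$, because $a_F^*+\Delta\ge a_L^*$. Lemma 1 gives $a_L^*\ge1+5\Delta/7$, so the loss is at least $1/3$. ∎

## Appendix B: Proofs for Section 3

Put

$$\lambda=\kappa_L+\kappa_F-1,\qquad l_F=1-\kappa_L-\Delta,\qquad l_L=1-\kappa_F+\Delta.$$

A map is permitted exactly when $\tau_i\in[l_i,l_i+\lambda]$. We have $l_L+l_F=1-\lambda$, and (11) becomes

$$1+l_i\ge2\lambda\qquad\text{for } i=L,F.\tag{24}$$

Let $\mu_i=\mathbb E\tau_i-l_i\ge0$, so that $\mu_L+\mu_F=\lambda$.

### Proof of Theorem 4

**Necessity.** Suppose $1+l_i<2\lambda$. Then $\lambda>0$, since $l_i>-1$. Let $\tau_i$ equal $l_i+\lambda$ with probability $1-\epsilon$, and $l_i$ otherwise.

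At the margins (7), $N_i=\tau_i-\mathbb E\tau_i+a_i^0$. As $\epsilon\to0$, its two values tend to $(1+l_i+\lambda)/3\in(0,1)$ and $(1+l_i-2\lambda)/3<0$. For small $\epsilon>0$, the left side of (5) is therefore $(1-\epsilon)\epsilon\lambda>0$. So (7) is not an equilibrium.

**Sufficiency.** Assume (24). Then $\lambda\le3/5$ and $a_i^0\ge2\lambda/3$. Take any equilibrium of a permitted map, and write $\hat a_i=\mathbb Ea_i$.

Call SP$_i$ *saturated* if $l_i+\lambda+\bar a_j-\bar a_i\ge1$, or equivalently $\bar a_j-\bar a_i\ge l_j$. At most one SP is saturated, since $l_L+l_F>0$.

For an unsaturated SP, $N_i<1$ at $a_i=\bar a_i$. There (6) becomes

$$\mathbb E\big[(N_i-\bar a_i)\mathbf 1\{N_i\ge0\}\big]\ge0,\tag{25}$$

and $\mathbb P(N_i\ge0)>0$ because $R_i>0$.

**Step 1: each support has diameter at most $2\lambda/3$.** We claim that both SPs satisfy

$$2\bar a_i\le l_i+\lambda+\bar a_j.\tag{26}$$

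For an unsaturated SP this follows from (25).

If SP$_i$ is saturated, its rival satisfies (26). Together with $\bar a_j\ge\bar a_i+l_j$ and (24), this gives

$$\bar a_i\le\lambda-l_j\le1-\lambda.\tag{27}$$

Then $\bar a_i\le1\le l_i+\lambda+\bar a_j-\bar a_i$, which is (26).

Put $e_i=\bar a_i-a_i^0$. Inequality (26) reads $2e_i\le\mu_j+e_j$, so $e_i\le(2\mu_j+\mu_i)/3\le2\lambda/3$. Since $\underline a_i\ge a_i^0$ by Theorem 1, the step is complete.

**Step 2: bounds in terms of the rival's mean.** We claim that

$$l_i+\mu_i+\hat a_j\le2\underline a_i\le2\bar a_i\le l_i+\lambda+\hat a_j.\tag{28}$$

The variable $\tau_i+a_j$ lies in an interval of length $5\lambda/3\le1$. So (8) and $(*)$ give the lower bound.

For a saturated SP, the upper bound follows from Step 1 and (27):

$$l_i+\lambda+\hat a_j-\bar a_i\ge1-2\lambda/3\ge\bar a_i.$$

For an unsaturated SP, suppose the upper bound fails, and condition (25) on $\tau_i$.

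- If $\tau_i+\underline a_j\ge\bar a_i$, the indicator equals $1$, and the conditional mean is $\tau_i+\hat a_j-2\bar a_i<0$.
- Otherwise $N_i<2\lambda/3\le\bar a_i$, by Step 1.

The expectation in (25) is then negative, a contradiction.

**Step 3: one SP does not randomize.** Fix $i$ with $\mu_i\le\lambda/2$. Applying (28) to both SPs gives

$$3(\hat a_j-\hat a_i)\le l_j-l_i+\mu_j,\qquad 2(\bar a_i-\underline a_j)\le l_i-l_j+\mu_i+\hat a_j-\hat a_i.$$

Combining these, and using $2\mu_i\le\lambda$ and (24),

$$\bar a_i-\underline a_j\le\frac{2(l_i-l_j)+\lambda+2\mu_i}{6}\le\frac{2l_i+2\lambda-1}{3}\le l_i.$$

Hence $N_i\ge0$ for every margin in $[0,\bar a_i]$. On that interval the expected share is $\mathbb E\min\{N_i,1\}$, which is concave. By Remark 1, SP$_i$ plays a single margin $a_i$.

**Step 4: the margins are (7).** Suppose $a_i>a_i^0$. We have $a_i^0\ge(1+l_i)/3=(2-\lambda-l_j)/3$. So (26) and (24) give

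$$N_j\ge l_j+a_i-\bar a_j\ge\frac{l_j+a_i-\lambda}{2}>\frac{1+l_j-2\lambda}{3}\ge0.$$

Thus $0\le N_i<1$. For SP$_i$, the left side of (5) then exceeds that of (6) by $a_i\,\mathbb P(N_i=0)$, so this probability is zero.

Therefore $0<N_i,N_j<1$ almost surely. Averaging (5) and (6) over each SP's strategy gives $2\hat a_i=\mathbb E\tau_i+\hat a_j$ and $2\hat a_j=\mathbb E\tau_j+\hat a_i$. These imply $a_i=a_i^0$, a contradiction.

So $a_i=a_i^0$. Now (28) gives $\hat a_j\le a_j^0$, and Theorem 1 forces $a_j=a_j^0$ almost surely. An equilibrium exists by Theorem 1, so (7) is the unique one.

**Optimal permitted maps.** At (7), both SPs have $N_i\ge(1+l_i-2\mu_i)/3\ge0$. Their shares are thus $\mathbb EN_i=a_i^0$, and $R=(a_L^0)^2+(a_F^0)^2$. This is strictly convex in $\mathbb ET$. It is therefore maximized only at an endpoint of $[1-\kappa_L,\kappa_F]$, where the map must be constant almost everywhere. ∎

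### Proof of Corollary 2

Given Theorem 4, it remains to exhibit a gain when $\Delta=0$ and $\kappa>4/5$. Let $T=\kappa$ with probability $q$, and $T=1-\kappa$ otherwise. Consider the margins

$$a_F=\frac{1/q+\kappa}{3},\qquad a_L=\frac{2/q-\kappa}{3}.$$

At $q=1$ these are the margins (7) of a best permitted constant map, and each is the unique best response to the other.

As $q\to1$, the two values of $N_F$ tend to $(1+\kappa)/3\in(0,1)$ and $(4-5\kappa)/3<0$. So on a fixed neighborhood of the limiting margins, the share of SP$_F$ is $q(\kappa+a_L-a_F)$. On that neighborhood, each revenue is a concave quadratic in the SP's own margin, maximized at the displayed value.

The revenue functions vanish outside a common bounded interval and converge uniformly as $q\to1$. For $q$ near $1$, their global maximizers therefore lie in that neighborhood, and the displayed margins form an equilibrium.

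Its joint revenue is $(5/q-2\kappa+2\kappa^2q)/9$, which is strictly decreasing in $q\le1$. Any $q$ slightly below $1$ thus beats every permitted constant map. ∎
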